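# Minimax Hypervolume Regret for Top-$k$ Pareto Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a top-$k$ Pareto bandit, a learner repeatedly plays $k$ out of $n$ arms, sees their reward vectors in $[0,1]^d$, and is scored by the hypervolume that their means dominate. For $\alpha=1-1/e$, Gutowski, Chhel, Letard and Lamprier (2026) bounded the $\alpha$-regret by $O(d\sqrt{nkT\log T})$ and, under a separation assumption, by $O(nk^{2.5}\log T/\Delta_{\min})$. We propose *THV-AB*, which adds a count-based bonus to the empirical hypervolume. Its approximation regret is $O(\sqrt{dnT})$, with no dependence on $k$ and no logarithmic factor. With exact offline optimization the same bound holds against the true optimum, and we prove a matching lower bound for long horizons. We also show that the $\alpha$-regret need not grow with $T$. With no separation assumption, it is $O(dnk)$ under greedy selection, and its minimax value at the worst horizon is $dn/k$ up to a factor $O(\log^2(2k))$ when $n\ge 2k$. The upper bounds rest on two Lipschitz inequalities for the square root of the hypervolume.

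## 1 Introduction

A decision maker with several competing objectives often wants a short list of options that covers the available trade-offs. The dominated hypervolume measures this coverage without fixing any preference between the objectives. Gutowski et al. (2026) turned the choice of such a list into a bandit problem and analyzed an optimistic greedy algorithm, THV-UCB. They left open how far their bounds can be tightened and whether matching lower bounds exist.

Their analysis charges every coordinate of every selected arm its full confidence radius. This is wasteful for two reasons. The boxes of a slate hide one another, so they cannot all be influential at once. Also, a coordinate with mean close to $0$ or $1$ is estimated faster than the others. We quantify both effects and design an exploration rule around them.

Our contributions are the following.

1. We prove that, in arcsine coordinates, the square root of the hypervolume is $1$-Lipschitz for the Euclidean norm, for any number of boxes and any dimension. We also prove a companion inequality for the maximum norm (Lemma 2).
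2. We give an algorithm with regret $O(\sqrt{dnT})$ (Theorem 1). This improves the earlier gap-free bound by a factor $\sqrt{dk\log T}$.
3. We replace the gap-dependent bound by bounds that involve neither a gap nor the horizon (Theorems 2 and 3).
4. We prove lower bounds (Theorem 4). They match Theorem 1 up to a constant, and Theorem 3 up to $O(\log^2(2k))$.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithms and Section 5 states the guarantees. The appendices contain the complete proofs.

## 2 Related Work

**Hypervolume in bandits.** The closest work is that of Gutowski et al. (2026), whose model we adopt. We know of no later bound specific to it. Zhang and Golovin (2020) and Zhang (2024) use random scalarizations to control the hypervolume of all points queried so far. Shi (2026) studies a related coverage gap with multi-arm probing. These criteria do not score a size-$k$ slate in each round. Offline, choosing the best slate is NP-hard already for $d=3$, but has a polynomial-time approximation scheme in every fixed dimension (Bringmann, Cabello and Emmerich 2017).

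**Variance-aware combinatorial bandits.** The problem is a combinatorial semi-bandit with $nd$ correlated base arms and batch size $kd$. Merlis and Mannor (2019) introduced Gini-weighted smoothness to reduce the dependence on the batch size, and Liu et al. (2022) sharpened their analysis. Lemma 2(a) is a smoothness property of this kind, which we have not seen established for the hypervolume. Given it, their methods lead to a main term $\sqrt{dnT}$ multiplied by powers of $\log T$ and $\log(kd)$. Theorem 1 removes these factors too.

Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) use Hellinger stability to obtain regret $\sqrt{nT}$, up to logarithms, for strongly monotone stochastic optimization over independent scalar items. They build on the estimate of Guo et al. (2021) for variance-sensitive shifts of a distribution, which is a relative of Lemma 2(b). Our use of Bessel's inequality follows the classical bound on the influences of monotone Boolean functions (O'Donnell 2014).

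**Logarithm-free and bounded regret.** Calibrating exploration at $T/n$ pulls is the idea behind MOSS (Audibert and Bubeck 2009), which Ye et al. (2025) extend to semi-bandits. Adding a bonus to the empirical value of a whole set appears in ESCB (Combes et al. 2015) and SESCB (Liu et al. 2022), for independent base arms. Regret is known to be bounded in some problems where the benchmark has slack (Merlis and Mannor 2021; Feng, Ma and Zhu 2024) or where some observations are free (Degenne, Garcelon and Perchet 2018). Theorems 2 and 3 use these two mechanisms, and Lemma 2 makes the resulting bounds uniform over all instances.

## 3 Problem Setting

**Arms and feedback.** Arm $i\in[n]$ produces i.i.d. vectors in $[0,1]^d$ with unknown mean $\boldsymbol\mu_i$. Different arms are independent, but the coordinates of one arm may be arbitrarily dependent. In round $t\in[T]$ the learner picks a slate $S_t$ of $k\le n$ arms and observes one vector from each. We write $N_i(t)$ for the number of pulls of arm $i$ in rounds $1,\dots,t$.

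**Dominated hypervolume.** Set
$$\mathrm{HV}(S)=\mathrm{vol}\Big(\bigcup_{i\in S}\prod_{j=1}^d[0,\mu_{ij}]\Big),\qquad V^\star=\mathrm{HV}(S^\star)=\max_{|S|=k}\mathrm{HV}(S)\le1 .$$
The reference point is thus the origin, the case in which Gutowski et al. state their dependence on $d$. Corollary 1 treats other reference points. We assume $V^\star>0$, since otherwise there is no regret.

**Performance metric.** For $\gamma\in(0,1]$ let
$$R^\gamma_T=\sum_{t=1}^T\big(\gamma V^\star-\mathrm{HV}(S_t)\big).$$
The *exact regret* is $R_T=R^1_T$. The *$\alpha$-regret* is $\bar R_T=R^\alpha_T$, where $\alpha=1-1/e$.

**Arcsine coordinates.** Let $\vartheta(p)=\arcsin\sqrt p$ and $\theta_{ij}=\vartheta(\mu_{ij})$. For $\phi\in[0,\pi/2]^{n\times d}$ define
$$A(S;\phi)=\bigcup_{i\in S}\prod_{j=1}^d[0,\sin^2\phi_{ij}],\qquad H(S;\phi)=\mathrm{vol}\,A(S;\phi),\qquad h(S;\phi)=\sqrt{H(S;\phi)} .$$
Then $\mathrm{HV}(S)=H(S;\theta)$, and $H$ is nondecreasing in $S$ and in $\phi$. The operations $\wedge$ (minimum), $\vee$ (maximum) and $(\cdot)_+$ act entrywise.

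**Offline oracle.** A *$\gamma$-oracle* receives $\phi$ and weights $c_i\ge0$. It returns a $k$-set on which $H(S;\phi)+\sum_{i\in S}c_i$ is at least $\gamma$ times its maximum over $k$-sets. Exhaustive search is a $1$-oracle. Greedy selection is a $\gamma_k$-oracle with $\gamma_k=1-(1-1/k)^k>\alpha$ (Fact 1).

## 4 Top-$k$ HyperVolume with Additive Bonuses (*THV-AB*)

**Estimates.** Let $M_i(t)$ be the largest power of two not exceeding $N_i(t-1)$. The row $\hat\theta_i(t)$ is obtained by applying $\vartheta$ to the average of the first $M_i(t)$ observations of arm $i$. It is zero before the first pull.

**Bonuses.** For $M\in\{1,2,4,\dots\}$ put
$$x_M=\frac{nM}{T},\qquad \omega_M=\min\{x_M,1/x_M\},\qquad \beta(M)=\frac8M\sqrt{\frac{dT}{n}}\;\omega_M^{1/6},$$
and let $\beta_t(S)=\sum_{i\in S}\beta(M_i(t))$. The bonus is added outside the hypervolume, so an arm with a small exposed boundary receives as much as an arm with a large one.

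**Slate construction.** The natural index is $h+\beta_t$, whereas the oracle works with $H=h^2$. The algorithm therefore tries a few conversion factors $g$.

> **Algorithm 1: THV-AB.** Input: $k$, $T$, a $\gamma$-oracle.
>
> 1. Pull every arm at least once during the first $\lceil n/k\rceil$ rounds.
> 2. In each later round $t\le T$:
>    - for each $g\in\{2,1,\tfrac12,\dots,2^{1-\lceil\log_2T\rceil}\}$, let $S^g$ be the oracle's output for $H(S;\hat\theta(t))+g\,\beta_t(S)$;
>    - play a set $S_t$ that maximizes $h(S;\hat\theta(t))+6\beta_t(S)$ among the sets $S^g$.

With greedy selection, a round takes $O(nk\log(2T))$ hypervolume evaluations.

**A variant with reserved slots (*THV-RS*).** When only the $\alpha$-regret matters, part of the slate can be spent on exploration. Let $k\ge4$ and $k_0=\lfloor k/4\rfloor$. In each round, THV-RS plays the union of

- the next $k_0$ arms in a fixed cyclic order, and
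- a set $S'_t$ of $k-k_0$ arms that maximizes $H(\cdot\,;\hat\theta(t))$ among such sets within a factor $0.96$.

The union is padded to size $k$ if necessary. This variant does not need $T$. For fixed $d$ it runs in polynomial time, by the scheme of Bringmann et al. (2017).

## 5 Regret Analysis

All constants hidden by $O$, $\Omega$ and $\Theta$ in our results are absolute.

**Theorem 1 (Gap-free bound, short version).** *With a $\gamma$-oracle, $\gamma\ge1/2$, THV-AB satisfies*
$$\mathbb E[R^\gamma_T]=O\big(\sqrt{dnTV^\star}\big)=O\big(\sqrt{dnT}\big).$$

**Theorem 2 (Horizon-free bound, short version).** *With greedy selection, THV-AB satisfies*
$$\mathbb E[\bar R_T]\le O\big(\min\{\sqrt{dnT},\;dnk\}\big).$$

**Theorem 3 (Reserved slots, short version).** *For $k\ge4$ and every $T$, THV-RS satisfies*
$$\mathbb E[\bar R_T]\le O\Big(\frac{dn}{k}\log^2k\Big).$$

**Theorem 4 (Lower bounds, short version).** *Let $n\ge2k$. For every algorithm:*

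*(a) if $d\ge2$ and $T\ge dnk^4$, some instance has $\mathbb E[R_T]=\Omega(\sqrt{dnT})$;*

*(b) if $T=\lceil dn/(1200k)\rceil$, some instance has $\mathbb E[\bar R_T]=\Omega(dn/k)$.*

In the range of (a), the minimax exact regret is therefore $\Theta(\sqrt{dnT})$. For $n\ge 2k$, the supremum over $T$ of the minimax $\alpha$-regret lies between $\Omega(dn/k)$ and $O((dn/k)\log^2(2k))$, where Theorem 2 covers $k\le3$.

**Comparison with the gap-dependent bound.** The quantity $\Delta_{\min}$ of Gutowski et al. is the smallest lead of the best marginal gain over another one, along the greedy construction on the true means. The last greedy gain is the smallest of $k$ gains whose sum is at most $V^\star$. Hence $\Delta_{\min}\le V^\star/k$, and the next result improves both of their bounds for a general reference point.

**Corollary 1 (Other reference points).** *Suppose that hypervolumes are measured from a point $\mathbf r\in[0,1]^d$. A greedy version of THV-AB satisfies*
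$$\mathbb E[\bar R_T]\le O\big(\min\{\sqrt{dnT},\,dnk/V^\star\}\big)\le O\big(\min\{\sqrt{dnT},\,dn/\Delta_{\min}\}\big).$$

**Proof sketch.**

*(1) Lipschitz control.* The partial derivatives of $H$ are areas of exposed faces. Bessel's inequality bounds them jointly. It follows that shifting $K$ boxes by $y$ changes $h$ by only $O(y\sqrt{d\log(2K)})$.

*(2) Optimism.* We divide the region dominated by $S^\star$ among its arms. By (1), only a few arms can lose more than their bonus. The losses not paid for by bonuses have expectation $O(\sqrt{dn/T})$, and no union bound over arms or coordinates is needed.

*(3) Overestimation.* We group the played arms by sample size $M$. The contributions decay geometrically on both sides of $M=T/n$, which gives Theorem 1.

*(4) Slack.* Greedy selection beats $\alpha$ by $\Omega(1/k)$. The surplus $\Omega(TV^\star/k)$ absorbs $\sqrt{dnTV^\star}$ at a cost that does not depend on $V^\star$, which gives Theorem 2. THV-RS spends a constant slack on exploring $\Omega(k)$ arms in parallel.

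## 6 Conclusion

For long horizons, the minimax hypervolume regret is $\Theta(\sqrt{dnT})$, whatever the slate size $k\le n/2$. The $(1-1/e)$-regret is bounded independently of the horizon and of all gaps, so sublinearity is a weak guarantee for this criterion.

Three questions remain open: the factor $\log^2k$ in Theorem 3, the exact regret for $T<dnk^4$, and whether greedy selection alone can reach $dn/k$. This study is theoretical. Its constants are large and unoptimized, and it makes no claim about empirical performance.

## References

- Audibert, J.-Y.; Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. COLT.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bringmann, K.; Cabello, S.; Emmerich, M. 2017. Maximum volume subset selection for anchored boxes. SoCG. arXiv:1803.00849.
- Combes, R.; Talebi, M. S.; Proutiere, A.; Lelarge, M. 2015. Combinatorial bandits revisited. NeurIPS.
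- Degenne, R.; Garcelon, E.; Perchet, V. 2018. Bandits with side observations: bounded vs. logarithmic regret. arXiv:1807.03558.
- Feng, Q.; Ma, T.; Zhu, R. 2024. Satisficing regret minimization in bandits: constant rate and light-tailed distribution. arXiv:2406.06802.
- Guo, C.; Huang, Z.; Tang, Z. G.; Zhang, X. 2021. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT.
- Gutowski, N.; Chhel, F.; Letard, A.; Lamprier, S. 2026. Top-$k$ Pareto bandits: hypervolume regret for multi-objective slate selection. arXiv:2607.26273.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hu, T.; Ghuge, R. 2026. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- Liu, X.; Zuo, J.; Wang, S.; Joe-Wong, C.; Lui, J. C. S.; Chen, W. 2022. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS. arXiv:2208.14837.
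- Merlis, N.; Mannor, S. 2019. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT. arXiv:1905.03125.
- Merlis, N.; Mannor, S. 2021. Lenient regret for multi-armed bandits. AAAI. arXiv:2008.03959.
- Nemhauser, G.; Wolsey, L.; Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14.
- O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.
- Shi, M. 2026. Probe-then-commit multi-objective bandits: theoretical benefits of limited multi-arm feedback. arXiv:2602.03175.
- Ye, Z.; Wang, R.; Liu, X.; Li, S. 2025. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.
- Zhang, R. 2024. Optimal scalarizations for sublinear hypervolume regret. NeurIPS.
- Zhang, R.; Golovin, D. 2020. Random hypervolume scalarizations for provable multi-objective black box optimization. ICML.
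- Zhuo, Z.; Nagarajan, V. 2026. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

## Appendix A: Upper-bound Proofs

Throughout, $M$ ranges over $1,2,4,\dots$. In A.1–A.6, $t$ ranges over the rounds up to $T$ that follow initialization, unless a range is written. Initialization takes at most $\min\{n,T\}$ rounds, so it costs at most $V^\star\sqrt{nT}\le\sqrt{dnTV^\star}$.

### A.1 Preliminaries

Attach to each arm an infinite i.i.d. sequence of rewards, read in order as the arm is pulled. Let $\bar X_{ijM}$ be coordinate $j$ of the average of the first $M$ rewards of arm $i$, and set
$$\delta_{ijM}=|\vartheta(\bar X_{ijM})-\theta_{ij}| .$$
Then $|\hat\theta_{ij}(t)-\theta_{ij}|=\delta_{ijM_i(t)}$.

**Lemma 1 (Concentration).** *For $y\ge0$,*
$$\mathbb P(\delta_{ijM}>y)\le2e^{-My^2},\qquad \mathbb E\,(\delta_{ijM}-y)_+^2\le\frac2Me^{-My^2}.$$

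*Proof.* If $\mu=\mu_{ij}\in\{0,1\}$, the error is zero. Otherwise, an upward deviation larger than $y$ requires $\theta_{ij}+y<\pi/2$. Put $q=\sin^2(\theta_{ij}+y)$. Theorem 1 of Hoeffding (1963) gives $\mathbb P(\bar X_{ijM}\ge q)\le e^{-M\,\mathrm{kl}(q,\mu)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By Jensen's inequality,
$$\mathrm{kl}(q,\mu)\ge-2\log\Big(\sqrt{q\mu}+\sqrt{(1-q)(1-\mu)}\Big)=-2\log\cos y\ge y^2 .$$
The lower tail is symmetric. Finally,
$$\mathbb E(\delta_{ijM}-y)_+^2=\int_y^\infty2(s-y)\,\mathbb P(\delta_{ijM}>s)\,ds\le\int_y^\infty4se^{-Ms^2}ds=\frac2Me^{-My^2}.\qquad\square$$

An arm is played with $M_i(t)=M$ in at most $M$ rounds, because its count then lies in $[M,2M)$. Summing two geometric series gives $\sum_M\omega_M^s\le2/(1-2^{-s})$ for $s>0$. In particular,
$$\sum_M\omega_M^{1/6}\le19,\qquad\sum_M\omega_M^{1/9}\le27 .\tag{1}$$
Consequently,
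$$\sum_t\beta_t(S_t)\le n\sum_MM\beta(M)\le152\sqrt{dnT}.\tag{2}$$

**Fact 1 (Nemhauser, Wolsey and Fisher 1978).** *If $f$ is monotone and submodular with $f(\emptyset)=0$, then $k$ greedy steps produce a set of value at least $\gamma_k\max_{|S|=k}f(S)$.*

The volume of a union is monotone and submodular, and remains so after adding nonnegative weights. So Fact 1 applies to the oracle's objective. Since $(1-1/k)^k\le e^{-1-1/(2k)}$ and $1-e^{-s}\ge s/(1+s)$,
$$\gamma_k-\alpha\ge\frac1{e(2k+1)}\ge\frac1{9k}.\tag{3}$$

### A.2 Lipschitz control of the hypervolume

For $K\ge1$ let $L(K)=2+\sqrt{2\lceil\log_2K\rceil}$. Since $1+\log_2K\le2\sqrt K$, we have $L(K)\le4K^{1/4}$.

**Lemma 2 (Two Lipschitz inequalities).** *For every set $S$ of $K\ge1$ arms and all $\phi,\phi'$,*

*(a)* $\displaystyle|h(S;\phi)-h(S;\phi')|\le\Big(\sum_{i\in S}\sum_{j}(\phi_{ij}-\phi'_{ij})^2\Big)^{1/2}$;

*(b)* $\displaystyle|h(S;\phi)-h(S;\phi')|\le L(K)\sqrt d\,\max_{i\in S,\,j}|\phi_{ij}-\phi'_{ij}|$.

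*Proof.* Arm indices range over $S$. Write $p_{ij}=\sin^2\phi_{ij}$ and $H=H(S;\phi)$. Call $\phi$ *generic* if, for each $j$, the numbers $p_{ij}$ are distinct and lie in $(0,1)$. By inclusion–exclusion, $H$ is continuous, and is a polynomial in $p$ near each generic point. Generic points are dense, and a segment between two of them contains finitely many non-generic points. It therefore suffices to prove $\|\nabla h\|_2\le1$ and $\|\nabla h\|_1\le L(K)\sqrt d$ at generic points.

*The gradient.* Let $Q_{ij}=\prod_{l\ne j}[0,p_{il}]$. Let $w_{ij}$ be the $(d-1)$-dimensional volume of the exposed face
$$Q_{ij}\setminus\bigcup_{i':\,p_{i'j}>p_{ij}}Q_{i'j}.$$
(For $d=1$, $Q_{ij}$ is a single point of measure one.) Take $\xi$ uniform on $[0,1]^d$ and $F=\mathbf 1\{\xi\in A(S;\phi)\}$. The section of $A(S;\phi)$ at height $\xi_j$ is the disjoint union of the faces with $p_{ij}\ge\xi_j$. Thus
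$$G_j:=\mathbb E[F\mid\xi_j]=\sum_iw_{ij}\mathbf 1\{\xi_j\le p_{ij}\}.$$
We have
$$\sum_iw_{ij}p_{ij}=H\quad\text{for each }j,\qquad\sum_jw_{ij}(1-p_{ij})\le1\quad\text{for each }i.\tag{4}$$
The first relation is $\mathbb EG_j=H$. For the second, the sets $\{\xi:\xi_j>p_{ij},\ \xi_l\le p_{il}\text{ for }l\ne j\}$, $j\in[d]$, are disjoint, and the $j$-th has volume at least $w_{ij}(1-p_{ij})$.

A small change in column $j$ leaves the areas $(w_{ij})_i$ unchanged. Hence $\partial H/\partial p_{ij}=w_{ij}$, and
$$\frac{\partial h}{\partial\phi_{ij}}=\frac{a_{ij}}{\sqrt H},\qquad a_{ij}:=w_{ij}\sqrt{p_{ij}(1-p_{ij})}.$$

*A variance inequality.* Let $\rho_{ij}=(1-p_{ij})/p_{ij}$. For $p\le p'$, the covariance of $\mathbf 1\{\xi_j\le p\}$ and $\mathbf 1\{\xi_j\le p'\}$ is $p(1-p')$. The variables $G_j-H$ are the orthogonal projections of $F-H$ onto the mutually orthogonal spaces of centered functions of $\xi_j$. Bessel's inequality therefore gives
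$$\sum_j\sum_{i,i'}a_{ij}a_{i'j}\sqrt{\frac{\rho_{ij}\wedge\rho_{i'j}}{\rho_{ij}\vee\rho_{i'j}}}=\sum_j\operatorname{Var}G_j\le\operatorname{Var}F\le H.\tag{5}$$
All terms on the left are nonnegative. Keeping those with $i=i'$ yields $\sum_{i,j}a_{ij}^2\le H$, which proves (a).

*Proof of (b).* Put $\rho_0=1/(dH)$ and $J=\lceil\log_2K\rceil$. We split the pairs $(i,j)$ into three classes.

- If $\rho_{ij}\le\rho_0$, write $a_{ij}=w_{ij}p_{ij}\sqrt{\rho_{ij}}$. By (4), these terms sum to at most $dH\sqrt{\rho_0}=\sqrt{dH}$.
- If $\rho_{ij}>4^J\rho_0$, write $a_{ij}=w_{ij}(1-p_{ij})/\sqrt{\rho_{ij}}$. By (4), these terms sum to at most $K2^{-J}\rho_0^{-1/2}\le\sqrt{dH}$.
- For $\ell\in[J]$, let $b_{j\ell}$ be the sum of $a_{ij}$ over those $i$ with $4^{\ell-1}\rho_0<\rho_{ij}\le4^\ell\rho_0$. Within such a band, the square root in (5) is at least $1/2$. Hence $\sum_{j,\ell}b_{j\ell}^2\le2H$, and Cauchy–Schwarz gives $\sum_{j,\ell}b_{j\ell}\le\sqrt{2JdH}$.

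Altogether $\sum_{i,j}a_{ij}\le L(K)\sqrt{dH}$. $\square$

### A.3 Optimism up to a small error

**Lemma 3.** *For every fixed set $S$ there is a random variable $Z\ge0$ with $\mathbb EZ\le11\sqrt{dn/T}$ such that, for all $t$,*
$$h(S;\theta)-h(S;\theta\wedge\hat\theta(t))\le\beta_t(S)+Z .$$

*Proof.* Let $v=H(S;\theta)$. If $v=0$, take $Z=0$. Assume $v>0$.

*Dividing the region.* Define the depth of $\xi\in[0,1]^d$ in box $i$ by $D_i(\xi)=\min_j(\theta_{ij}-\vartheta(\xi_j))$. The point lies in box $i$ exactly when $D_i(\xi)\ge0$. Partition $A(S;\theta)$ into cells $C_i$, $i\in S$, by assigning each point to a box in which it is deepest, breaking ties by index. Set
$$f_i(y)=v^{-1/2}\,\mathrm{vol}\{\xi\in C_i:D_i(\xi)<y\}.$$
This function is deterministic, nondecreasing and left-continuous, and $f_i(0)=0$.

Let $B\subseteq S$ and $i\in B$. A point counted by $f_i(y)$ lies in $A(B;\theta)$ and has depth less than $y$ in every box of $S$. Unless it has a zero coordinate, it lies outside $A(B;(\theta-y)_+)$. Using $h(B;\theta)\le\sqrt v$ and Lemma 2(b),
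$$\sum_{i\in B}f_i(y)\le\frac{H(B;\theta)-H(B;(\theta-y)_+)}{\sqrt v}\le2\big[h(B;\theta)-h(B;(\theta-y)_+)\big]\le8\sqrt d\,|B|^{1/4}y.\tag{6}$$

*Errors paid for by the bonus.* Let $z_{iM}$ be the largest $y\in[0,\pi/2]$ with $f_i(y)\le\beta(M)$, and define
$$Z^2=\sum_M\sum_{i\in S}\sum_j(\delta_{ijM}-z_{iM})_+^2 .$$
Fix $t$, write $M_i=M_i(t)$ and $\hat\theta=\hat\theta(t)$, and let $\theta'_{ij}=(\theta_{ij}-z_{iM_i})_+$. Every point of $C_i$ with $D_i\ge z_{iM_i}$ belongs to $A(S;\theta')$. Therefore
$$h(S;\theta)-h(S;\theta')\le\frac{v-H(S;\theta')}{\sqrt v}\le\sum_{i\in S}f_i(z_{iM_i})\le\beta_t(S).$$
Moreover, $(\theta'_{ij}-\hat\theta_{ij})_+\le(\delta_{ijM_i}-z_{iM_i})_+$. By monotonicity and Lemma 2(a),
$$h(S;\theta')-h(S;\theta\wedge\hat\theta)\le h(S;\theta')-h(S;\theta'\wedge\hat\theta)\le Z .$$
Adding the last two displays proves the stated inequality.

*The size of $Z$.* For $y\in[0,\pi/2]$, let $K_M(y)$ be the number of arms $i\in S$ with $z_{iM}<y$. Each of them has $f_i(y)>\beta(M)$. Applying (6) to these arms gives
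$$K_M(y)^{3/4}\le\frac{8\sqrt d\,y}{\beta(M)}=\kappa_M\,y\sqrt M,\qquad\kappa_M:=x_M^{1/2}\omega_M^{-1/6}.$$
Since $K_M(y)$ is an integer, $K_M(y)\le(\kappa_My\sqrt M)^q$ for every $q\ge4/3$. Integrating the tail bound of Lemma 1, and using $\delta_{ijM}\le\pi/2$,
$$\mathbb E\sum_{i\in S}\sum_j(\delta_{ijM}-z_{iM})_+^2\le4d\int_0^{\pi/2}ye^{-My^2}K_M(y)\,dy\le\frac{2d}{M}\,\Gamma\Big(1+\frac q2\Big)\kappa_M^q .$$

- If $x_M\le1$, then $\kappa_M=x_M^{1/3}$. Take $q=4$, so that $\kappa_M^q/x_M=x_M^{1/3}$.
- If $x_M>1$, then $\kappa_M=x_M^{2/3}$. Take $q=4/3$, so that $\kappa_M^q/x_M=x_M^{-1/9}$.

In both cases $\Gamma(1+q/2)\le2$. Since $M=x_MT/n$, the expectation is at most $4(dn/T)\,\omega_M^{1/9}$. By (1), $\mathbb EZ^2\le108\,dn/T$, and Jensen's inequality finishes the proof. $\square$

### A.4 Overestimation of the played slates

**Lemma 4.** *Let $U_t=h(S_t;\theta\vee\hat\theta(t))-h(S_t;\theta)$. However the slates are chosen,*
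$$\mathbb E\sum_tU_t\le108\sqrt{dnT}.$$

*Proof.* Suppose that $\phi\le\phi'$ differ only in the rows of some $B\subseteq S$. Then $A(S;\phi')\setminus A(S;\phi)\subseteq A(B;\phi')\setminus A(B;\phi)$, and $H(S;\phi)\ge H(B;\phi)$. Concavity of the square root gives
$$h(S;\phi')-h(S;\phi)\le h(B;\phi')-h(B;\phi).$$
Let $B_{tM}=\{i\in S_t:M_i(t)=M\}$. Raising these groups one at a time, we obtain
$$U_t\le\sum_MU_{tM},\qquad U_{tM}:=h(B_{tM};\theta\vee\hat\theta(t))-h(B_{tM};\theta).$$

Fix $M$ and $b\ge0$. Put $y=b/\sqrt M$ and $W_i=\sum_j(\delta_{ijM}-y)_+^2$. Apply Lemma 2(b) between $\theta$ and $(\theta\vee\hat\theta(t))\wedge(\theta+y)$, and Lemma 2(a) to the remaining displacement:
$$U_{tM}\le4\sqrt d\,|B_{tM}|^{1/4}y+\Big(\sum_{i\in B_{tM}}W_i\Big)^{1/2}.$$
Each arm belongs to $B_{tM}$ for at most $M$ values of $t$. Also, $\mathbb EW_i\le(2d/M)e^{-b^2}$ by Lemma 1.

If $x_M\le1$, take $b=0$. Then
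$$\mathbb E\sum_tU_{tM}\le M\sum_{i=1}^n\mathbb E\sqrt{W_i}\le n\sqrt{2dM}=\sqrt{2x_M}\,\sqrt{dnT}.$$

If $x_M>1$, Hölder's inequality gives $\sum_t|B_{tM}|^{1/4}\le T^{3/4}(nM)^{1/4}=Tx_M^{1/4}$. By Cauchy–Schwarz, the square-root terms sum to at most $(TM\sum_iW_i)^{1/2}$. Thus
$$\mathbb E\sum_tU_{tM}\le\big(4b\,x_M^{-1/4}+\sqrt2\,e^{-b^2/2}\big)\sqrt{dnT}.$$
Take $b=x_M^{1/8}/2$. Since $\sqrt2\,e^{-b^2/2}\le1/b$, the bracket is at most $4x_M^{-1/8}$.

In both cases the bound is at most $4\omega_M^{1/9}\sqrt{dnT}$. Sum over $M$ using (1). $\square$

### A.5 A gap-free bound

Let $Z$ be given by Lemma 3 for $S^\star$, and put $u=\sqrt{V^\star}-Z\le1$. Fix $t$ and write $\hat h=h(\cdot\,;\hat\theta(t))$. Lemma 3 and monotonicity give
$$\hat h(S^\star)+\beta_t(S^\star)\ge u .$$

Suppose first that $u\ge1/T$. The grid of Algorithm 1 then contains some $g\in[2u,4u]$. For this $g$,
$$\hat h(S^\star)^2+g\beta_t(S^\star)\ge u^2 .$$
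This is clear if $\hat h(S^\star)\ge u$. Otherwise it follows from $u^2-\hat h(S^\star)^2\le2u\,(u-\hat h(S^\star))$. The oracle guarantee now gives
$$\hat h(S^g)^2+4u\,\beta_t(S^g)\ge\gamma u^2 .$$
If $\hat h(S^g)<\sqrt\gamma\,u$, then
$$\sqrt\gamma\,u\,\big(\sqrt\gamma\,u-\hat h(S^g)\big)\le\gamma u^2-\hat h(S^g)^2\le4u\,\beta_t(S^g).$$
Since $4/\sqrt\gamma\le6$, we get $\hat h(S^g)+6\beta_t(S^g)\ge\sqrt\gamma\,u$. This also holds trivially if $\hat h(S^g)\ge\sqrt\gamma\,u$. By the selection rule, it holds with $S_t$ in place of $S^g$.

If $u<1/T$, we use only that the index is nonnegative. In all cases,
$$\hat h(S_t)+6\beta_t(S_t)\ge\sqrt{\gamma V^\star}-Z-1/T .$$
Now $\hat h(S_t)\le h(S_t;\theta)+U_t$, and $(a^2-b^2)_+\le2a(a-b)_+$ for $a,b\ge0$. Hence
$$\big(\gamma V^\star-\mathrm{HV}(S_t)\big)_+\le2\sqrt{V^\star}\,\big(Z+1/T+6\beta_t(S_t)+U_t\big).$$
Sum over $t$, apply (2) and Lemmas 3 and 4, and add the initialization cost. The resulting constant is $2(11+1+912+108)+1=2065$.

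**Theorem 1 (detailed version).** *For all $n,k,d,T$ and every $\gamma$-oracle with $\gamma\ge1/2$, THV-AB satisfies*
$$\mathbb E\sum_{t=1}^T\big(\gamma V^\star-\mathrm{HV}(S_t)\big)_+\le C\sqrt{dnTV^\star},\qquad C=2065 .$$

### A.6 A horizon-free bound

For $\gamma>\alpha$, Theorem 1 gives
$$\mathbb E[\bar R_T]=\mathbb E[R_T^\gamma]-(\gamma-\alpha)TV^\star\le C\sqrt{dn}\,\sqrt{TV^\star}-(\gamma-\alpha)TV^\star .$$
The right side is a concave quadratic in $\sqrt{TV^\star}$. Maximizing it, and using (3) for greedy selection, proves the following.

**Theorem 2 (detailed version).** *With a $\gamma$-oracle, $\gamma>\alpha$, THV-AB satisfies*
$$\mathbb E[\bar R_T]\le\min\Big\{C\sqrt{dnTV^\star},\ \frac{C^2dn}{4(\gamma-\alpha)}\Big\}.$$
*For greedy selection, the second term is at most $\frac94C^2dnk$.*

*Proof of Corollary 1.* Let $H_{\mathbf r}(S;\phi)=\mathrm{vol}\big(A(S;\phi)\cap\prod_j[r_j,1]\big)$, and define $\mathrm{HV}$, $S^\star$ and $V^\star$ from $H_{\mathbf r}$. The function $h$ keeps its meaning. After initialization, play the greedy solution for $H_{\mathbf r}(S;\hat\theta(t))+2\beta_t(S)$.

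For $\phi\le\phi'$,
$$H_{\mathbf r}(S;\phi')-H_{\mathbf r}(S;\phi)\le H(S;\phi')-H(S;\phi)\le2\big[h(S;\phi')-h(S;\phi)\big].$$
Lemma 3 therefore gives $H_{\mathbf r}(S^\star;\hat\theta(t))+2\beta_t(S^\star)\ge V^\star-2Z$. Likewise, $H_{\mathbf r}(S_t;\hat\theta(t))\le\mathrm{HV}(S_t)+2U_t$. By Fact 1,
$$\gamma_kV^\star-\mathrm{HV}(S_t)\le2\big(Z+\beta_t(S_t)+U_t\big).$$
Summing as before and using (3) gives $\mathbb E[\bar R_T]\le543\sqrt{dnT}-TV^\star/(9k)$. Dropping the negative term gives the first bound. Maximizing over $T$ gives the second. $\square$

### A.7 The bound for reserved slots

Consider THV-RS, with $t$ ranging over all positive integers. Before round $t$, every arm has been pulled at least $\lfloor(t-1)k_0/n\rfloor$ times, and $k_0\ge k/7$. Hence, for every $M$,
$$\#\{t:\min_iN_i(t-1)<M\}\le\lceil nM/k_0\rceil\le8nM/k.\tag{7}$$

Divide $A(S^\star;\theta)$ into cells as in Lemma 3, and keep the $k-k_0$ arms with the largest cells. This gives a fixed set $S^\circ$ with $\mathrm{HV}(S^\circ)\ge\frac34V^\star$. Define
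$$s=\frac{\sqrt{V^\star}}{80},\qquad y=\frac{s}{L(k)\sqrt d},\qquad W_{iM}=\sum_j(\delta_{ijM}-y)_+^2,\qquad W_t(S)=\sum_{i\in S}W_{iM_i(t)} .$$
Let $M_0$ be the least power of two that is at least $y^{-2}\log k$. Call a round *early* if some arm has fewer than $M_0$ previous pulls, and *late* otherwise. By (7), the number of early rounds is $O(dn\log^2k/(kV^\star))$.

In a late round, clip $\hat\theta(t)$ entrywise to $[\theta-y,\theta+y]$. Apply Lemma 2(b) between $\theta$ and the clipped matrix, and Lemma 2(a) to the rest. For $|S|\le k$, this gives
$$|h(S;\hat\theta(t))-h(S;\theta)|\le s+\sqrt{W_t(S)} .$$
If $W_t(S^\circ)+W_t(S'_t)\le s^2$, it follows that
$$h(S_t;\theta)\ge h(S_t';\hat\theta(t))-2s\ge\sqrt{0.96}\,\big(h(S^\circ;\theta)-2s\big)-2s\ge\big(\sqrt{0.72}-0.05\big)\sqrt{V^\star}>\sqrt{\alpha V^\star}.$$
So the number of late rounds with positive $\alpha$-regret is at most
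$$s^{-2}\sum_{t\text{ late}}\big(W_t(S^\circ)+W_t(S'_t)\big).$$

Only terms $W_{iM}$ with $M\ge M_0$ occur in this sum. Each occurs in $W_t(S'_t)$ for at most $M$ rounds, because $S'_t$ is played. For each of the at most $k$ arms of $S^\circ$, it occurs in $W_t(S^\circ)$ for at most $16nM/k$ rounds, by (7) applied to $2M$. By Lemma 1, the expected number of such late rounds is at most
$$\frac1{s^2}\sum_{M\ge M_0}17nM\cdot\frac{2d}{M}e^{-My^2}\le\frac{34\,dn}{s^2}\sum_{\ell\ge0}k^{-2^\ell}\le\frac{68\,dn}{ks^2}=O\Big(\frac{dn}{kV^\star}\Big).$$
Every round costs at most $V^\star$, which proves the following.

**Theorem 3 (detailed version).** *For $4\le k\le n$, THV-RS satisfies*
$$\mathbb E\sum_{t=1}^\infty\big(\alpha V^\star-\mathrm{HV}(S_t)\big)_+=O\Big(\frac{dn}{k}\log^2k\Big).$$

## Appendix B: Lower-bound Proofs

Both constructions use one Bernoulli variable, with mean $1-\Theta(1/d)$, in many coordinates at once. The algorithm may be randomized and may know $T$.

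### B.1 Exact regret

We adapt the change-of-measure argument of Auer et al. (2002). Let $d\ge2$, $m=n-k+1\ge2$ and $T\ge dnk^4$. Put
$$p=1-\frac1d,\qquad q=p^{d-1}\ge\frac1e,\qquad\varepsilon=\frac1{16}\sqrt{\frac m{dT}},\qquad\Delta=\frac{q(d-1)\varepsilon}{2}.$$
The condition on $T$ gives $d\varepsilon\le1/(16k^2)$. Hence $\varepsilon\le1/(2d)$ and $\Delta\le q/(2k^2)$.

*Instances.* There are $k-1$ deterministic *fillers* and $m$ *contenders*. Filler $\ell\in[k-1]$ returns
$$\Big(\tfrac12+\tfrac{\ell}{2k},\ p\big(1-\tfrac\ell k\big),\ p,\dots,p\Big).$$
A contender returns $(\frac12,Y,\dots,Y)$, where $Y$ is Bernoulli. Under $\mathbb P_0$, every contender has $\mathbb EY=p$. Under $\mathbb P_i$, contender $i$ has $\mathbb EY=p+\varepsilon$ and the others are unchanged.

*Cost of a slate.* Slice the dominated region along the first coordinate $\xi_1$. The sections of the boxes are nested, and every slate contains a contender.

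- For $\xi_1\le1/2$, the section has volume $q$, unless the instance is $\mathbb P_i$ and the slate contains $i$. In that case its volume is $(p+\varepsilon)^{d-1}\ge q+2\Delta$.
- For $\frac12+\frac{\ell-1}{2k}<\xi_1\le\frac12+\frac\ell{2k}$, the section has volume $q(1-\ell/k)$ if filler $\ell$ is present. Otherwise its volume is smaller by at least $q/k$.

An optimal slate thus consists of all fillers and a best contender. A slate with $c_t$ contenders omits $c_t-1$ fillers, and each omission costs at least $q/(2k^2)\ge\Delta$. Therefore
$$\mathbb E_0R_T\ge\Delta\,\mathbb E_0\sum_{t=1}^T(c_t-1),\qquad\mathbb E_iR_T\ge\Delta\big(T-\mathbb E_iN_i(T)\big).$$

*Change of measure.* If $\mathbb E_0\sum_tc_t\ge3T/2$, then $\mathbb E_0R_T\ge\Delta T/2$. Otherwise, some contender $i$ has $\mathbb E_0N_i(T)\le3T/(2m)\le3T/4$. We have
$$\mathrm{kl}(p,p+\varepsilon)\le\frac{\varepsilon^2}{(p+\varepsilon)(1-p-\varepsilon)}\le4d\varepsilon^2 .$$
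By the chain rule, the laws of the observed history satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0N_i(T)\,\mathrm{kl}(p,p+\varepsilon)\le\frac{3T}{2m}\cdot4d\varepsilon^2=\frac3{128}.$$
By Pinsker's inequality, their total variation distance is below $1/8$. Hence $\mathbb E_iN_i(T)\le7T/8$, and $\mathbb E_iR_T\ge\Delta T/8$. In either case, some instance has regret at least $\Delta T/8\ge\sqrt{dmT}/(512e)$.

**Theorem 4(a) (detailed version).** *If $d\ge2$, $n>k$ and $T\ge dnk^4$, then every algorithm has, on some instance,*
$$\mathbb E[R_T]\ge\frac{\sqrt{d(n-k+1)T}}{1400}.$$

### B.2 Approximation regret

Let $n\ge2k$, $p=e^{-3/d}$ and $s=\lfloor d/60\rfloor$. Under $\mathbb P_0$, every arm returns $(Y,\dots,Y)$, where $Y$ is Bernoulli with mean $p$. Under $\mathbb P_i$, arm $i$ instead always returns $(1,\dots,1)$. In that instance $V^\star=1$, and a slate has hypervolume $1$ if it contains $i$ and $e^{-3}$ otherwise.

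Fix $t\le\lceil dn/(1200k)\rceil$, and let $F_i$ be the event that $i\in S_t$ or $N_i(t-1)>s$. This event depends on the rewards of arm $i$ only through the first $s$ of them. Indeed, it holds as soon as the algorithm requests reward $s+1$ before round $t$. Hence $\mathbb P_i(F_i)$ equals the $\mathbb P_0$-probability of $F_i$ given that those $s$ rewards are all $(1,\dots,1)$. It follows that
$$\mathbb P_i(i\in S_t)\le\mathbb P_i(F_i)\le p^{-s}\,\mathbb P_0(F_i)\le e^{1/20}\,\mathbb P_0(F_i).$$

At most $k+k(t-1)/(s+1)$ of the events $F_i$ can hold together. Since $s+1>d/60$,
$$\frac1n\sum_{i=1}^n\mathbb P_i(i\in S_t)\le e^{1/20}\Big(\frac12+\frac{60k(t-1)}{dn}\Big)\le0.55\,e^{1/20}<0.58 .$$
Averaged over $i$, the expected hypervolume in round $t$ is therefore at most $0.58+0.42e^{-3}<\alpha-0.03$. Summing over $t$ and choosing the worst $i$ proves the last claim.

**Theorem 4(b) (detailed version).** *If $n\ge2k$ and $T\le\lceil dn/(1200k)\rceil$, then every algorithm has $\mathbb E[\bar R_T]\ge0.03\,T$ on some instance.*

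## Appendix C: Notation Summary

| Symbol | Meaning |
|---|---|
| $n,k,d,T$ | Numbers of arms, slots, objectives and rounds |
| $S^\star,V^\star$ | Optimal slate and its hypervolume |
| $R_T,\ \bar R_T,\ R_T^\gamma$ | Regret against $V^\star$, $\alpha V^\star$ and $\gamma V^\star$ |
| $\theta,\ \hat\theta(t)$ | True and estimated means in arcsine coordinates |
| $A,\ H,\ h$ | Dominated region, its volume, and the square root of its volume |
| $M_i(t),\ \delta_{ijM}$ | Dyadic sample size, and estimation error after $M$ samples |
| $x_M,\ \omega_M,\ \beta(M)$ | $nM/T$, $\min\{x_M,1/x_M\}$, and the bonus |
| $L(K)$ | $2+\sqrt{2\lceil\log_2K\rceil}$ |
| $Z,\ U_t$ | Optimism error (Lemma 3) and overestimation (Lemma 4) |
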